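# Assessing Randomized Smoothing Mechanisms by the Class Margins They Erase

Claude

*Autonomous unpublished manuscript*

## Abstract

Randomized smoothing mechanisms are commonly assessed by the magnitude of the noise they need, on the premise that larger noise costs accuracy. This leaves two questions: (i) whether noise of a given magnitude can really erase the distinction between two classes that far apart, and (ii) whether a robust mechanism can avoid this loss. We define the *critical margin* of a mechanism as the largest distance between two classes that no base classifier can tell apart from its output. For the $D_{MR}$ robustness of Zheng, Wang, Li and Xu against $\ell_2$ perturbations, we determine the smallest possible critical margin in **every norm**, up to universal constants. It is $\frac{r}{\sqrt\epsilon}\mathbb E\|G\|$, where $r$ is the robust radius, $\epsilon\le1$ is the divergence budget and $G$ is a standard Gaussian vector. The lower bound covers mechanisms with arbitrary outputs, and a single binary task defeats all additive noises at once. Consequently, the critical margin of any Gaussian noise is comparable to its magnitude, and in any Gaussian shift model some 1-Lipschitz seminorm is as hard to estimate as the whole vector. This equivalence is not automatic: we give a robust mechanism whose Euclidean reconstruction error is $\Omega(\sqrt d)$ times its critical margin.

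## 1 Introduction

Neural networks can be misled by very small perturbations of their inputs, and defenses without guarantees have often been broken. Randomized smoothing offers a guarantee that scales to large networks. It passes the input through a randomized mechanism before classification, so that nearby inputs produce similar predictions [1, 2, 3].

To compare mechanisms, Zheng, Wang, Li and Xu [4] introduce $D_{MR}$ robustness and score an additive mechanism by the expected $\ell_\infty$-norm of its noise. They prove lower bounds on this score, which the Gaussian mechanism meets within a factor $O(\sqrt{\log d})$. Their reason for choosing the score is that networks usually lose accuracy as the noise grows.

However, magnitude measures how well the *input* can be recovered, whereas a binary classifier needs to recover only one bit. One bit can be much easier. Under noise $\mathcal N(0,\sigma^2I_d)$, whose Euclidean magnitude is about $\sigma\sqrt d$, a linear function of norm one can be estimated with error $O(\sigma)$. Even the Euclidean norm can be estimated with error $O(\sigma d^{1/4})$. So, is there always a binary task, with classes as far apart as the magnitude suggests, on which every base classifier fails?

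In this paper, we show that the answer is yes for Gaussian noise, whichever norm measures distance. We also show that no equally $\ell_2$-robust mechanism does better by more than a constant factor. We make four contributions:

- We define the critical margin of a mechanism. It is at most a constant times the magnitude, and for general robust mechanisms it can be polynomially smaller (Theorems 1 and 2).
- We prove a tight lower bound on the critical margin of every $\ell_2$-robust mechanism in every norm (Theorem 3). This is our main result.
- We deduce the critical margin of every Gaussian noise, the radius that can be certified from a margin assumption, and the minimax risk of the hardest Lipschitz functional (Theorem 4, Corollaries 1 and 2).
- We show that the $\ell_p$ criteria of [4], and its ranking of the Gaussian and Exponential mechanisms, remain valid for the critical margin (Theorems 5 and 6).

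*All proofs are given in the Appendix.*

## 2 Related Work

Three lines of work are close to ours.

The first bounds the size of robust noise from below. Besides [4], this includes the curse-of-dimensionality results in [5, 6, 7]. The strongest result we know for Euclidean shifts is due to Pathak and Zhivotovskiy [8], building on [9, 10]. They show that a centered $Z$ with $\mathrm{KL}(Z+v\,\|\,Z)\le\|v\|_2^2/\sigma^2$ for all $v$ satisfies the majorizing measure lower bound. In particular, $\mathbb E\|Z\|\ge c\sigma\,\mathbb E\|G\|$ in every norm. Thus the bound on *magnitude* that follows from our theorem is essentially theirs. Our conclusion is stronger, since it concerns a single bit, and our proof uses Rényi order 2 where theirs uses only KL divergence.

The second line studies the accuracy lost by smoothing, through noise-augmented training and the shrinking of decision regions [11, 12, 13]. In contrast, we optimize over all base classifiers and all robust mechanisms.

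The third line is functional estimation in Gaussian shift models [14, 15]. Koltchinskii and Zhilova [14] give upper bounds in general Banach spaces and matching lower bounds in the Euclidean model, using a separated set of points. Such single-scale packings lose an unbounded factor for general norms (Remark 1). We are not aware of an earlier tight lower bound for arbitrary norms, even under Gaussian noise.

Our proof combines known tools. We use Talagrand's majorizing measure theorem [16] as a black box. Hiding a random sparse subset in the output of a channel is the soft covering idea of Wyner [17], and the second moment computation on a tree is standard in percolation [18]. Deriving a hypercontractive bound from a Harnack inequality goes back to Wang [19]. The new step is to apply soft covering at all levels of a chaining tree at once.

## 3 Preliminaries

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for an arbitrary norm on $\mathbb R^d$. The vector $G$ is standard Gaussian, with law $\gamma$. Throughout,
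$$m=\mathbb E\|G\|,\qquad b=\max_{|v|=1}\|v\|,\qquad k=(m/b)^2 .$$
The number $k\ge2/\pi$ is the Dvoretzky dimension of the norm. It is of order $d$ for $\ell_2$ and of order $\log d$ for $\ell_\infty$. All constants $c,C,c_0,c_1,\dots$ are positive and universal.

A mechanism $\mathcal M$ is a Markov kernel from $\mathbb R^d$ to any measurable space. A base classifier $f$ yields the randomized classifier $g(x)=f(\mathcal M(x))$.

**$D_{MR}$ robustness.** Let $D_\alpha$ be the Rényi divergence, and let $D_{MR}=\sup_{\alpha>1}D_\alpha/\alpha$.

**Definition 1 ($D_{MR}$ Robustness [4]).** A mechanism is $(r,D_{MR},\|\cdot\|_p,\epsilon)$-robust if $D_{MR}(\mathcal M(x)\|\mathcal M(x'))\le\epsilon$ whenever $\|x-x'\|_p\le r$.

We shorten this to *$(r,p,\epsilon)$-robust* and put $\sigma=r/\sqrt{2\epsilon}$. The Gaussian mechanism $x+\sigma G$ is $(r,2,\epsilon)$-robust. Definition 1 is an instance of zero-concentrated differential privacy, which has the following property.

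**Lemma 1 (Group Property [20]).** *If $\mathcal M$ is $(r,p,\epsilon)$-robust and $\|x-x'\|_p\le jr$ for an integer $j$, then $D_{MR}(\mathcal M(x)\|\mathcal M(x'))\le j^2\epsilon$.*

Taking $j=\lceil\|x-x'\|_p/r\rceil$ gives, for all $x,x'$,
$$D_2(\mathcal M(x)\|\mathcal M(x'))\le4\epsilon+2\|x-x'\|_p^2/\sigma^2.\tag{1}$$

**The Rényi certificate.** With two labels, the certificate of [2, 4] takes a simple form. The majority prediction at $x$ is certified at radius $r$ when $\epsilon\le D_{MR}(U\|g(x))$, where $U$ is a fair coin. The *certified accuracy* is the probability that this prediction is both correct and certified.

**Gaussian tools.** We use the concentration bound $\mathbb P(|\|G\|-m|>s)\le2e^{-s^2/2b^2}$ and two further results.

**Lemma 2 (Maurey [21]).** *If $u,w\ge0$ are measurable and $u(\xi)w(\xi')\le e^{|\xi-\xi'|^2/4}$ for all $\xi,\xi'\in\mathbb R^d$, then $\mathbb Eu(G)\,\mathbb Ew(G)\le1$.*

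**Lemma 3 (Talagrand [16]).** *There is a universal constant $L$ such that every finite $T\subset\mathbb R^d$ has successively finer partitions $\mathcal A_0=\{T\},\mathcal A_1,\dots$ with $\#\mathcal A_n\le2^{2^n}$ and*
$$\sum_{n\ge0}2^{n/2}\operatorname{diam}A_n(t)\le L\,\mathbb E\max_{t'\in T}\langle t',G\rangle\qquad\text{for all }t\in T.$$
*Here $A_n(t)$ is the cell of $\mathcal A_n$ containing $t$, and diameters are Euclidean.*

## 4 Framework Overview

### 4.1 Main Definitions

**Definition 2 (Task and Margin).** A *task* is a pair $\mathcal D=(\mu_0,\mu_1)$ of compactly supported probability measures on $\mathbb R^d$. Its *margin* is the $\|\cdot\|$-distance between the two supports. The task is *$R$-split* if some seminorm $F\le\|\cdot\|$ satisfies $F\le R$ on the support of $\mu_0$ and $F\ge2R$ on the support of $\mu_1$.

An $R$-split task has margin at least $R$, and without noise it is solved by a convex decision region. Draw a uniform label $y$ and then $x\sim\mu_y$. The best accuracy of a randomized classifier is
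$$\operatorname{Acc}(\mathcal M,\mathcal D)=\sup_f\mathbb P\big(f(\mathcal M(x))=y\big)=\tfrac12+\tfrac12\operatorname{TV}(\mathcal M\mu_0,\mathcal M\mu_1),$$
where $\mathcal M\mu$ is the output law for input law $\mu$.

**Definition 3 (Critical Margin).** The critical margin $\Gamma(\mathcal M)$ is the supremum of the margins of tasks with $\operatorname{Acc}(\mathcal M,\mathcal D)<0.9$.

### 4.2 Connections between the Critical Margin and the Magnitude

To cover mechanisms that are not additive, we measure magnitude after the best denoiser $\hat x$:
$$\operatorname{Mag}(\mathcal M)=\inf_{\hat x}\sup_x\mathbb E\|\hat x(\mathcal M(x))-x\|.$$
For $\mathcal M(x)=x+Z$ this is at most $\mathbb E\|Z\|$, which is the score of [4] when the norm is $\ell_\infty$.

**Theorem 1 (Small Magnitude Suffices).** *Every mechanism satisfies $\Gamma(\mathcal M)\le20\operatorname{Mag}(\mathcal M)$.*

The converse fails, even for robust mechanisms.

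**Theorem 2 (Small Magnitude Is Not Necessary).** *For every norm and all $r,\epsilon>0$, some $(r,2,\epsilon)$-robust mechanism satisfies*
$$\Gamma(\mathcal M)\le50\,\sigma m\qquad\text{and}\qquad\operatorname{Mag}(\mathcal M)\ge\tfrac12\sqrt k\,\sigma m .$$

This mechanism releases a noisy input together with a distant decoy, in random order. In the Euclidean norm, the two quantities differ by a factor $\Omega(\sqrt d)$.

### 4.3 Assessment of Randomized Mechanisms

By Theorem 2, a lower bound on the magnitude of a mechanism does not by itself show that any task is lost at that scale. We therefore take lower bounds on $\Gamma$ as our criteria. By Theorem 1, each of them is also a criterion in the sense of [4]. Note that two norms are involved: $\ell_p$ constrains the adversary, while $\|\cdot\|$ measures the distance between classes.

## 5 Assessing Mechanisms for $\ell_2$-norm Robustness

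The Gaussian mechanism $x+\sigma G$ has $\Gamma\le20\sigma m$ by Theorem 1. Our main theorem shows that this is optimal.

**Theorem 3 ($\ell_2$-norm Criterion in Every Margin Norm).** *Fix any norm on $\mathbb R^d$ and $r,\epsilon>0$, and let $R=c_0\sigma m$.*

*(a) For every $(r,2,\epsilon)$-robust mechanism $\mathcal M$ there is an $R$-split task $\mathcal D$ with*
$$\operatorname{Acc}(\mathcal M,\mathcal D)\le\tfrac12+5e^{2\epsilon-c_1k}.\tag{2}$$

*(b) There is one task of margin at least $R$ on which (2) holds for all $(r,2,\epsilon)$-robust mechanisms of the form $x\mapsto(x+Z_1,\dots,x+Z_n)$, where $n$ is arbitrary and the law of the noise does not depend on $x$.*

*(c) If $\epsilon\le1$, every $(r,2,\epsilon)$-robust mechanism has accuracy below $0.9$ on some $R'$-split task with $R'\ge c_2\sigma m$. Hence*
$$c_2\,\sigma m\;\le\;\inf_{\mathcal M}\Gamma(\mathcal M)\;\le\;20\,\sigma m ,$$
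*where the infimum is over all $(r,2,\epsilon)$-robust mechanisms.*

Part (b) says that the loss persists even if the noise is designed after the task is known. For $\ell_\infty$ margins, part (c) gives the exact order $r\sqrt{\log d}/\sqrt\epsilon$, where [4] bounds the magnitude by $\Omega(r/\sqrt\epsilon)$.

The idea of the proof is as follows. The norm of a Gaussian point is nearly attained by some functional in a finite set $T$. We prune a chaining tree for $T$ at random, so that a typical Gaussian point is small on all surviving functionals. Class 0 consists of these typical points. Class 1 consists of the rare points whose maximizing functional survives. A robust mechanism reveals too little about the maximizer, at any level of the tree, to detect whether it survived.

**Remark 1.** One scale is not enough. The packing argument of Lemma 7 below, combined with (1), needs about $e^n$ separated points in a Euclidean ball of radius $O(\sigma\sqrt n)$. For $\|x\|^2=\sum_ix_i^2/i$, the standard entropy estimate for ellipsoids limits their separation to $O(\sigma)$, although $m\asymp\sqrt{\log d}$.

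A linear change of variables now justifies the magnitude metric for all Gaussian noises.

**Theorem 4 (Gaussian Mechanisms).** *For every norm and every nondegenerate $Z\sim\mathcal N(0,\Sigma)$, the mechanism $\mathcal M(x)=x+Z$ satisfies*
$$c_2\,\mathbb E\|Z\|\le\Gamma(\mathcal M)\le20\,\mathbb E\|Z\|.$$

Theorem 3 concerns one draw of the mechanism, whereas a smoothed classifier takes a majority vote. Voting does not help when the prediction must be certified.

**Corollary 1 (Certified Accuracy).** *For every norm and $r>0$ there is a task of margin at least $c\,rm$ with the following property. For every $\epsilon\le1$, every $(r,2,\epsilon)$-robust mechanism $x+Z$ and every base classifier, the certified accuracy at radius $r$ is at most $0.51+Ce^{-c_1k}$. Conversely, on every task of margin at least $150\,rm$, Gaussian smoothing attains certified accuracy $1$ at radius $r$.*

Thus, once $k$ exceeds a constant, the $\ell_2$ radius that can be certified on all tasks of margin $R$ is $\Theta(R/\mathbb E\|G\|)$. Theorem 3 also has a purely statistical consequence.

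**Corollary 2 (The Hardest Lipschitz Functional).** *For every norm and every nondegenerate $Z\sim\mathcal N(0,\Sigma)$ there is a seminorm $F\le\|\cdot\|$ such that*
$$\inf_{\hat F}\sup_x\mathbb E|\hat F(x+Z)-F(x)|\ge c\,\mathbb E\|Z\|.$$

This is tight, because the plug-in estimator of any 1-Lipschitz functional has risk at most $\mathbb E\|Z\|$.

## 6 Assessing Mechanisms for $\ell_\infty$-norm Robustness

In this section margins are measured in $\ell_\infty$, the norm used for noise in [4], and we write $\Gamma_\infty$. Here ordinary soft covering suffices.

The Exponential mechanism with scale $\lambda$ adds noise with density proportional to $e^{-\|z\|_\infty/\lambda}$. It has $\mathbb E\|Z\|_\infty=\lambda d$, and it is $(r,\infty,\epsilon)$-robust for $\lambda=\sigma$ [4].

**Theorem 5 (Exponential Mechanism).** *The Exponential mechanism satisfies $\lambda d/8\le\Gamma_\infty\le20\lambda d$.*

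**Theorem 6 ($\ell_p$-norm Criterion).** *Let $2\le p\le\infty$. For every $(r,p,\epsilon)$-robust mechanism there is a task with $\ell_\infty$ margin $\frac14\sigma d^{1/2-1/p}$ and accuracy at most $\frac12+\frac12e^{2\epsilon-d/4}$. In particular, $\Gamma_\infty\ge\frac14\sigma d^{1/2-1/p}$ when $\epsilon\le1$ and $d\ge9$.*

For $p=\infty$ and $\epsilon\le1$, Theorems 4–6 give the following comparison.

| $(r,\infty,\epsilon)$-robust mechanism | Critical margin $\Gamma_\infty$ |
|---|---|
| Any | $\Omega(\sigma\sqrt d)$ |
| Gaussian, $\mathcal N(0,d\sigma^2I_d)$ | $\Theta(\sigma\sqrt{d\log d})$ |
| Exponential, $\lambda=\sigma$ | $\Theta(\sigma d)$ |

So the preference of [4] for the Gaussian mechanism reflects a real difference in worst-case accuracy. We do not address the factor $\sqrt{\log d}$ between the first two rows.

## 7 Conclusion

We assess a mechanism by the largest class margin that it can erase. We conclude that (i) for Gaussian noise, this margin is comparable to the magnitude in every norm, and (ii) the Gaussian mechanism minimizes it, up to a constant, among all $\ell_2$-robust mechanisms in all norms simultaneously. These are worst-case results with unoptimized constants, and they make no claim about natural images. We leave open whether (i) holds in every norm for other noises, such as the Exponential mechanism or general log-concave noise.

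## Appendix A: Omitted Proofs in Section 4

**Proof of Theorem 1.** Take a task of margin $R>20\operatorname{Mag}(\mathcal M)$ and a denoiser with worst-case expected error below $R/20$. Predict the class whose support is nearest to $\hat x(\mathcal M(x))$. A mistake requires $\|\hat x(\mathcal M(x))-x\|\ge R/2$. By Markov's inequality, this has probability below $0.1$. ∎

The next proof uses the Davies–Gaffney inequality. Let $\varphi_\rho$ be the density of $\mathcal N(0,\rho^2I_d)$.

**Lemma 4 ([22]).** *If $u,w\in L^2(\mathbb R^d)$ have supports at Euclidean distance at least $s$, then*
$$\iint u(z)\,w(z')\,\varphi_\rho(z-z')\,dz\,dz'\le e^{-s^2/2\rho^2}\|u\|_{L^2}\|w\|_{L^2}.$$

**Proof of Theorem 2.** Let $\rho=4\sigma\sqrt k$, and let $G,G'$ be independent standard Gaussian vectors. Put $V=x+\sigma G$. The mechanism outputs $V$ and $V+\rho G'$ in uniformly random order. It postprocesses the Gaussian mechanism, so it is $(r,2,\epsilon)$-robust. If $V$ has density $a$, the output has density
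$$\tfrac12\big(a(z)+a(z')\big)\varphi_\rho(z-z'),\tag{3}$$
where the two terms correspond to $V=z$ and $V=z'$.

*Critical margin.* Take a task of margin at least $50\sigma m$. Condition on $\|G\|\le20m$, an event of probability at least $0.95$. Let $a_0,a_1$ be the conditional densities of $V$ in the two classes. Their supports are at distance at least $10\sigma m$ in $\|\cdot\|$, and hence at least $10\sigma\sqrt k=2.5\rho$ in $|\cdot|$. Since $a_0a_1=0$,
$$\min\{a_0(z)+a_0(z'),\,a_1(z)+a_1(z')\}\le\sqrt{a_0(z)a_1(z')}+\sqrt{a_0(z')a_1(z)}.$$
The Bayes error is half the integral of the smaller output density. By (3) and Lemma 4, applied to $\sqrt{a_0}$ and $\sqrt{a_1}$, the conditional Bayes error is at most $\frac12e^{-25/8}<0.03$. The same classifier has unconditional error below $0.08$.

*Magnitude.* Draw $x\sim\mathcal N(0,s^2I_d)$, and let $a$ be the density of $V$. By (3) and the triangle inequality, every denoiser satisfies
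$$\mathbb E\|\hat x-V\|\ge\tfrac12\int\|v\|\,\varphi_\rho(v)\int\min\{a(z),a(z+v)\}\,dz\,dv .$$
As $s\to\infty$, the inner integral tends to $1$, so the right side tends to $\rho m/2$. Since $\mathbb E\|V-x\|=\sigma m$, we obtain $\operatorname{Mag}(\mathcal M)\ge(2\sqrt k-1)\sigma m$. This is at least $\frac12\sqrt k\,\sigma m$ because $k\ge2/\pi$. ∎

## Appendix B: Omitted Proofs in Section 5

We first show that Theorem 3 follows from a statement about a random task. We then prove two lemmas, and finally the statement itself.

**Theorem 7.** *Fix a norm and $r,\epsilon>0$, and let $R=c_0\sigma m$. There is a random task $\mathcal D$, taking finitely many values, such that:*

1. *$\mathcal D$ is always $R$-split and supported in $\{\|x\|\le6R\}$;*
2. *every $(r,2,\epsilon)$-robust mechanism satisfies $\mathbb E\operatorname{Acc}(\mathcal M,\mathcal D)\le\frac12+5e^{2\epsilon-c_1k}$.*

**Proof of Theorem 3.** (a) Choose a value of $\mathcal D$ whose accuracy is at most the average.

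(b) Translate the finitely many values of $\mathcal D$ by vectors at pairwise distance at least $13R$. Mix them, class by class, according to their probabilities. The resulting task has margin at least $R$. For mechanisms of the stated form, translating a task does not change its accuracy. By convexity of total variation, the accuracy on the mixture is at most $\mathbb E\operatorname{Acc}(\mathcal M,\mathcal D)$.

(c) If $5e^{2-c_1k}<0.4$, apply (a). Otherwise $k$ is bounded by a universal constant. Let $j=\lfloor\epsilon^{-1/2}\rfloor\ge\frac12\epsilon^{-1/2}$, and choose $v$ with $|v|=jr$ and
$$\|v\|=jrb\ge\sigma m/\sqrt{2k}.$$
The task consisting of point masses at $0$ and $v$ is $\frac12\|v\|$-split, with $F=\|\cdot\|$. By Lemma 1, the KL divergence between the two outputs is at most $j^2\epsilon\le1$. Pinsker's inequality bounds the accuracy by $\frac12+\frac1{2\sqrt2}<0.9$. ∎

The first lemma says that a robust mechanism reveals little about any rare event of a small Gaussian input. It is the only place where the proof of Theorem 7 uses robustness.

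**Lemma 5.** *Let $\mathcal M$ be $(r,2,\epsilon)$-robust, let $0<\tau<1/2$, and let $Y=\mathcal M(\tau\sigma G)$. For every Borel set $S$,*
$$\mathbb E\big[\mathbb P(G\in S\mid Y)^2\big]\le e^{4\epsilon}\,\gamma(S)^{2-8\tau^2}.$$

**Proof.** We may assume $\gamma(S)>0$. Let $h(Y)=\mathbb P(G\in S\mid Y)$, with $0\le h\le1$, and put
$$h_1(\xi)=\mathbb E\,h(\mathcal M(\tau\sigma\xi)),\qquad h_2(\xi)=\mathbb E\,h(\mathcal M(\tau\sigma\xi))^2.$$
A change of measure, the Cauchy–Schwarz inequality and (1) give
$$h_1(\xi)^2\le h_2(\xi')\,e^{4\epsilon+2\tau^2|\xi-\xi'|^2}\qquad\text{for all }\xi,\xi'.$$
Since $h_1$ is not identically zero, $h_2$ is everywhere positive.

Let $q=1/(8\tau^2)$. The functions $u=(e^{-4\epsilon}h_1^2)^q$ and $w=h_2^{-q}$ satisfy the hypothesis of Lemma 2. By Jensen's inequality,
$$\mathbb Ew(G)\ge(\mathbb Eh_2(G))^{-q}=(\mathbb Eh(Y)^2)^{-q}.$$
Therefore $\|h_1\|_{L^{2q}(\gamma)}\le e^{2\epsilon}(\mathbb Eh(Y)^2)^{1/2}$. Since $2q>1$, Hölder's inequality gives
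$$\mathbb Eh(Y)^2=\mathbb E[h(Y)\mathbf 1_S(G)]=\mathbb E[h_1(G)\mathbf 1_S(G)]\le e^{2\epsilon}(\mathbb Eh(Y)^2)^{1/2}\,\gamma(S)^{1-4\tau^2}.$$
Rearranging proves the claim. ∎

The second lemma prunes a tree of partitions. Cells at different levels count as different nodes, even if they are equal as sets. The parent of a node $A$ is $A^-$.

**Lemma 6.** *Let $\pi$ be a probability measure on a finite set $T$. Let $\mathcal A_{n_0},\dots,\mathcal A_N$ be successively finer partitions ending in singletons, viewed as a tree below a root $T$. Let $Q_{n_0},\dots,Q_N>0$. There are a random subtree of surviving nodes, containing the root, and random weights $W(t)\ge0$ determined by that subtree and vanishing outside its surviving leaves, such that:*

1. *the expected number of survivors in $\mathcal A_n$ is at most $Q_n$;*
2. *whenever $\pi(t),\pi(t')>0$, we have $\mathbb EW(t)=1$ and*
$$\mathbb E[W(t)W(t')]\le1+\sum_{n=n_0}^N\frac{\mathbf 1\{A_n(t)=A_n(t')\}}{Q_n\,\pi(A_n(t))}.$$

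**Proof.** Put $s=1$ at the root, and $s(A)=\min\{s(A^-),Q_n\pi(A)\}$ for $A\in\mathcal A_n$. Mark each non-root node independently with probability $s(A)/s(A^-)$, read as $0$ if $s(A)=0$. A node survives if it and all its non-root ancestors are marked. This has probability $s(A)\le Q_n\pi(A)$, which proves the first claim.

If $\pi(t)>0$, then $s(A_N(t))>0$, and we put
$$W(t)=\frac{\mathbf 1\{A_N(t)\text{ survives}\}}{s(A_N(t))}.$$
This has mean $1$. For all other $t$, put $W(t)=0$.

Let $B$ be the deepest node containing both $t$ and $t'$. Below $B$ the two paths use independent marks, so $\mathbb E[W(t)W(t')]=1/s(B)$. Finally, $1/s(B)$ is the maximum of $1$ and the numbers $1/(Q_n\pi(A_n(t)))$ over the levels with $A_n(t)=A_n(t')$. Bounding the maximum by the sum proves the second claim. ∎

**Proof of Theorem 7.** With $L$ as in Lemma 3, set
$$L'=\sqrt2\,(1+L),\qquad\eta=(8L')^{-2},\qquad\tau=\sqrt\eta/4,\qquad c_0=\tau/4,\qquad c_1=\eta/4 .$$
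Thus $R=\tau\sigma m/4$ and $8\tau^2=\eta/2$.

The *fallback task* consists of point masses at $0$ and at a vector of norm $2R$. It has property 1. If $\eta k<2$, the bound in property 2 exceeds $1$, and the fallback task suffices. So assume $\eta k\ge2$. Choose $n_0\ge1$ with $k\le2^{n_0}<2k$, and put
$$Q_n=e^{\eta2^n},\qquad\delta=\sum_{n\ge n_0}e^{-\eta2^{n-1}}\le2e^{-\eta k/2}.$$

*Step 1: the tree.* Let $T$ be a finite $\frac14$-net, in the dual norm, of the dual unit ball, with $0\in T$. Then $|t|\le b$ on $T$, and
$$\tfrac34\|\xi\|\le\max_{t\in T}\langle t,\xi\rangle\le\|\xi\|\qquad\text{for all }\xi.$$
Let $t(\xi)$ be the maximizer, with ties broken in a fixed order. Let $\pi$ be the law of $t(G)$.

Take the partitions of Lemma 3. The sums there are finite, so $\mathcal A_N$ consists of singletons for some $N\ge n_0$. Keep the levels $n_0,\dots,N$ and attach them to a root $T$. Choose a point $t_A\in A$ in each node, with $t_A=0$ at the root, and put $e_A=t_A-t_{A^-}$.

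We have $|e_A|\le b$ at level $n_0$, and $|e_A|\le\operatorname{diam}A^-$ at deeper levels. Hence every $t\in T$ satisfies
$$t=\sum_{n=n_0}^Ne_{A_n(t)},\qquad\sum_{n=n_0}^N2^{n/2}|e_{A_n(t)}|\le\sqrt{2k}\,b+\sqrt2\,Lm=L'm.\tag{4}$$

Apply Lemma 6, and write $\mathbb E_W$ for expectation over the pruning. Let $T'$ be the set of $t$ whose leaf survives. Define
$$F(\xi)=\max_{t\in T'\cup\{0\}}|\langle t,\xi\rangle|,\qquad\nu(d\xi)=W(t(\xi))\,\gamma(d\xi).$$
Then $F$ is a seminorm with $F\le\|\cdot\|$, and $\mathbb E_W\nu=\gamma$. None of these objects depends on the mechanism.

*Step 2: $F$ is small under $\gamma$.* Suppose that $|\langle e_A,\xi\rangle|\le2\sqrt{\eta2^n}\,|e_A|$ for every $n$ and every survivor $A\in\mathcal A_n$. Then (4) gives $F(\xi)\le2\sqrt\eta\,L'm=m/4$. For a fixed $A\in\mathcal A_n$, the inequality fails on a set of Gaussian measure at most $2e^{-2\eta2^n}$. By a union bound and Lemma 6,
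$$\mathbb E_W\,\gamma\{F>m/4\}\le\sum_{n\ge n_0}2Q_ne^{-2\eta2^n}\le2\delta.\tag{5}$$

*Step 3: $F$ is large under $\nu$.* Let $S=\{\frac23m\le\|\xi\|\le\frac43m\}$. Gaussian concentration gives
$$\mathbb E_W\,\nu(S^c)=\gamma(S^c)\le2e^{-k/18}.\tag{6}$$
For $\nu$-almost every $\xi$ we have $t(\xi)\in T'$. If also $\xi\in S$, then $F(\xi)\ge\frac34\|\xi\|\ge m/2$.

*Step 4: a robust mechanism cannot distinguish $\nu$ from $\gamma$.* Fix an $(r,2,\epsilon)$-robust $\mathcal M$. Write $\mathcal K$ for the kernel $\xi\mapsto\mathcal M(\tau\sigma\xi)$, and let $Y=\mathcal K(G)$. The density of $\mathcal K\nu$ with respect to $\mathcal K\gamma$ is
$$H(Y)=\sum_{t:\,\pi(t)>0}W(t)\,\mathbb P(t(G)=t\mid Y).$$
By the moment bounds of Lemma 6,
$$\mathbb E_W(H(Y)-1)^2\le\sum_{n=n_0}^N\ \sum_{A\in\mathcal A_n,\ \pi(A)>0}\frac{\mathbb P(t(G)\in A\mid Y)^2}{Q_n\,\pi(A)}.$$
Average over $Y$, and apply Lemma 5 to the sets $\{\xi:t(\xi)\in A\}$. By concavity,
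$$\sum_{A\in\mathcal A_n}\pi(A)^{1-\eta/2}\le(\#\mathcal A_n)^{\eta/2}\le e^{\eta2^{n-1}}.$$
Therefore
$$\mathbb E_W\mathbb E_Y(H(Y)-1)^2\le e^{4\epsilon}\sum_{n\ge n_0}Q_n^{-1}e^{\eta2^{n-1}}=e^{4\epsilon}\delta .$$
Let $\|\cdot\|_{\mathrm{var}}$ denote the total variation norm of a signed measure, so that $\operatorname{TV}(P,P')=\frac12\|P-P'\|_{\mathrm{var}}$. By Cauchy–Schwarz,
$$\mathbb E_W\|\mathcal K\nu-\mathcal K\gamma\|_{\mathrm{var}}\le e^{2\epsilon}\sqrt\delta.\tag{7}$$

*Step 5: the task.* Let $\nu_0$ be the restriction of $\gamma$ to $S\cap\{F\le m/4\}$, and let $\nu_1$ be the restriction of $\nu$ to $S$. Put $\Delta_i=\|\mathcal K\nu_i-\mathcal K\gamma\|_{\mathrm{var}}$. By (5), (6) and (7),
$$\mathbb E_W(\Delta_0+\Delta_1)\le e^{2\epsilon}\sqrt\delta+2\delta+4e^{-k/18}\le10\,e^{2\epsilon-\eta k/4}.\tag{8}$$

Suppose first that $\nu_0$ and $\nu_1$ are both nonzero. Let $\mu_i$ be the image of $\nu_i/\nu_i(\mathbb R^d)$ under $\xi\mapsto\tau\sigma\xi$. Then $F\le R$ on the support of $\mu_0$. By Step 3, $F\ge2R$ on the support of $\mu_1$. Both supports lie in $\{\|x\|\le\frac{16}3R\}$, so property 1 holds.

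Since $|\nu_i(\mathbb R^d)-1|\le\Delta_i$, normalization gives $\|\mathcal M\mu_i-\mathcal K\gamma\|_{\mathrm{var}}\le2\Delta_i$. Hence
$$\operatorname{TV}(\mathcal M\mu_0,\mathcal M\mu_1)\le\Delta_0+\Delta_1.\tag{9}$$

If some $\nu_i$ is zero, use the fallback task. In that case $\Delta_i=1$, so (9) still holds. The pruning has finitely many outcomes, and (8) and (9) give property 2. ∎

**Proof of Theorem 4 and Corollary 2.** The upper bound on $\Gamma$ is Theorem 1. For the lower bound, the mechanism $x+G$ is $(1,2,\frac12)$-robust, with $\sigma=1$. Apply Theorem 3(c) to it in the norm $\|\Sigma^{1/2}\cdot\|$, and map the task by $\Sigma^{1/2}$. This yields a task that is $R'$-split in $\|\cdot\|$, with $R'\ge c_2\mathbb E\|Z\|$, on which $x+Z$ has accuracy below $0.9$. Theorem 4 follows.

Let $F$ be the splitting seminorm and let $\hat F$ be any estimator. The classifier $\mathbf 1\{\hat F>3R'/2\}$ errs with probability more than $0.1$. Each error implies $|\hat F(x+Z)-F(x)|\ge R'/2$. So the worst-case risk is at least $R'/20$. ∎

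**Proof of Corollary 1.** Take the task of Theorem 3(b) with radius $r$ and budget $33$. Its margin is at least $c_0rm/\sqrt{66}$.

Suppose that $x$ is correctly classified and certified, and write $\mathbb P(g(x)=y)=(1+\beta)/2$. We claim that $\beta\ge\sqrt\epsilon/2$, and we may assume $\beta<1$. The likelihood ratio between $U$ and $g(x)$ lies in $[e^{-\kappa},e^\kappa]$, where $\kappa=-\log(1-\beta)$. Such a bound implies $D_{MR}(U\|g(x))\le\kappa^2/2$ [20]. The certificate therefore forces $\beta\ge1-e^{-\sqrt{2\epsilon}}\ge\sqrt\epsilon/2$, using $\epsilon\le1$.

Let $n=\lceil32/\epsilon\rceil$. By Hoeffding's inequality, the majority of $n$ independent copies of $g(x)$ is correct with probability at least $1-e^{-n\beta^2/2}\ge1-e^{-4}$. Rényi divergence is additive over independent copies and $n\epsilon\le33$, so $x\mapsto(x+Z_1,\dots,x+Z_n)$ is $(r,2,33)$-robust. By Theorem 3(b), the certified accuracy is at most
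$$\frac{\frac12+5e^{66-c_1k}}{1-e^{-4}}\le0.51+Ce^{-c_1k}.$$

For the converse, take $\epsilon=1$ and the Gaussian mechanism with $\sigma=r/\sqrt2$. The margin exceeds $200\sigma m$. By Markov's inequality, the nearest-support classifier is correct with probability at least $0.99$ at every point of the task. Hence $D_{MR}(U\|g(x))\ge\mathrm{KL}(U\|g(x))\ge\frac12\log25>1$, and every point is certified. ∎

## Appendix C: Omitted Proofs in Section 6

**Lemma 7 (Soft Covering).** *Let $X\subset\mathbb R^d$ have even size $2N$, and suppose that $D_2(\mathcal M(x)\|\mathcal M(0))\le h$ for all $x\in X$. Then $X$ can be divided into two halves whose uniform distributions form a task of accuracy at most $\frac12+\frac12\sqrt{e^h/(2N)}$.*

**Proof.** Group $X$ into pairs $(x_i,x_i')$. Independently for each pair, assign its two points to opposite classes at random. Let $\ell_x$ be the density of $\mathcal M(x)$ with respect to $P=\mathcal M(0)$, so that $\int\ell_x^2\,dP\le e^h$.

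The two output densities differ by $\frac1N\sum_i\pm(\ell_{x_i}-\ell_{x_i'})$, with independent uniform signs. Since densities are nonnegative, the expected squared $L^2(P)$-norm of this difference is at most $2e^h/N$. So the expected total variation distance is at most $\frac12\sqrt{2e^h/N}=\sqrt{e^h/(2N)}$, and some assignment attains this bound. ∎

**Proof of Theorem 5.** The upper bound is Theorem 1. For the lower bound, let $X=\{0,a\}^d$ with $a=\lambda d/8$. Any division of $X$ into halves has $\ell_\infty$ margin $a$. The likelihood ratio between $\mathcal M(x)$ and $\mathcal M(0)$ is at most $e^{a/\lambda}$, so Lemma 7 applies with $h=d/8$. The accuracy is at most
$$\tfrac12+\tfrac12e^{d/16}2^{-d/2}\le\tfrac12+\tfrac12e^{-d/4}<0.9.\qquad∎$$

**Proof of Theorem 6.** Let $X=\{0,a\}^d$ with $a=\frac14\sigma d^{1/2-1/p}$. Every $x\in X$ has $\|x\|_p\le\frac14\sigma\sqrt d$. By (1), Lemma 7 applies with $h=4\epsilon+d/8$, and it gives accuracy at most $\frac12+\frac12e^{2\epsilon-d/4}$. This is below $0.9$ when $\epsilon\le1$ and $d\ge9$. ∎
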